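# Exact Helly Numbers for Unitary Block Diagonalization with an Application to Joint Independent Subspace Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint independent subspace analysis (JISA) explains the covariance of several data sets by uncorrelated multidimensional sources. We ask how many data sets must be examined together to decide whether sources of dimension at most $d$ suffice. We assume exact covariances, $n>d$ sensors in every data set, and invertible cross-covariances. The worst-case answer is $2d+2$, with three exceptions: it is 5 if $d=1$ and $n\ge8$, it is 8 if $d=2$ and $n\ge4$, and it is 12 if $d=4$ and $n\ge8$. The first exception is caused by Mermin's pentagram. The proof rests on a result about ordinary joint block diagonalization. A set of matrices has a common unitary block diagonalization with blocks of size at most $d$ whenever every $d+1$ of them have one, except that $d+2$ may be needed for $d=2$ and $d=4$. Under the same assumptions, a JISA model with nonsingular Fisher information keeps this property on some $\max(3,2n-2)$ or fewer data sets. All these bounds are attained.

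**Keywords** Coupled irreducibility, joint block diagonalization, Helly number, identifiability, independent vector analysis, data fusion

## 1 Introduction

Lahat and Jutten [1] introduced a notion of irreducibility for doubly indexed sets of matrices, proved a multiset analogue of Schur's lemma for it, and used this lemma to study the identifiability of JISA. The algebra was developed further in [2] and the identifiability analysis in [3]. The case of one-dimensional sources is independent vector analysis (IVA) [4].

In these works the collection of data sets is fixed. Irreducibility, however, depends on that collection. Two whitened data sets always split into one-dimensional sources, by a singular value decomposition. A multidimensional source therefore appears only when enough data sets are analysed together, and it is natural to ask how many may be needed. Suppose that every $h$ data sets can be explained by sources of dimension at most $d$, with no compatibility assumed between these explanations. For which $h$ does the same follow for the whole collection?

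We determine the least such $h$ when the cross-covariances are square and invertible. We also determine it when some of them vanish, in terms of the radius of the graph of links, and for ordinary joint block diagonalization (JBD). Each answer is bounded independently of the number of sensors.

The closest earlier work concerns ordinary sets of matrices. Block size can be characterized by polynomial identities of the generated algebra [5]. Laffey [6] studied irredundant generating sets of the algebra of $n\times n$ matrices, and Blumenthal and First [7] showed that their largest size is $2n-1$. This bounds the number of matrices that must be examined, but in terms of $n$ rather than $d$. Our Property A.1 adapts to algebras closed under adjoints the enlargement and tensor reduction arguments of [6, 7]. Helly numbers for orbit problems were studied in [8]. We have not found the exact numbers for block size, or the question for coupled sets, in the literature.

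The exceptional example for IVA is Mermin's three-qubit pentagram [9], read as a covariance matrix. Its relation to the complete graph on five vertices is explained in [10], and its rigidity as a quantum strategy is proved in [11]. Here we show that it is forced by a condition on cross-covariances alone.

The principal results are Lemmas 1 and 2 and Theorem 4.1. Bounds that miss by one matrix, or by two data sets, are short to prove. Most of the work goes into closing that gap.

Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, the adjoint is $\dagger$, the identity is $\mathbf 1$, and "unitary" means orthogonal over $\mathbb R$. We write $S+a$ and $S-a$ for adding and removing an element. Section 2 gives the definitions, Section 3 the algebraic results, and Section 4 the application. Section 5 is a discussion. The upper bounds are proved in the appendices.

## 2 Basic Definitions

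### 2.1 Irreducibility, Block Size

A *coupled set* $P$ consists of matrices $P^{[k,l]}\in\mathbb K^{n\times n}$, indexed by pairs among $K$ data sets, with $P^{[l,k]}=P^{[k,l]\dagger}$. Its restriction to a nonempty collection $J$ of data sets is $P_J$.

**Definition 2.1 (Irreducibility).** An *invariant system* of $P_J$ is a list of subspaces $Y_k$, $k\in J$, with $P^{[k,l]}Y_l\subseteq Y_k$ for all $k,l\in J$. The set is *irreducible* if it has only the zero and the full invariant systems.

An *intertwiner* from $R$ to $P$ is a solution of
$$L^{[k]}R^{[k,l]}=P^{[k,l]}L^{[l]}\qquad\forall k,l. \tag{1}$$
The sets are *similar* if there is an intertwiner with every $L^{[k]}$ invertible. The orthogonal complement of an invariant system is invariant. Hence $P_J$ is an orthogonal sum of irreducible *constituents*, unique up to similarity.

**Definition 2.2 (Block size).** The dimension of a constituent is $\max_k\dim Y_k$, and $\delta(J)$ is the largest dimension of a constituent of $P_J$. For an ordinary set $S$ of square matrices, $\delta(S)$ is the least $d$ such that one unitary similarity makes all of them block diagonal, with common blocks of size at most $d$.

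In both cases $\delta$ is nondecreasing under inclusion.

### 2.2 Admissible Data

The following classes adapt those of [1]. We keep only the conditions on rank.

**Definition 2.3.** A coupled set is *strict* if $P^{[k,l]}$ is invertible for all $k\ne l$. It is *relaxed of radius $\rho\ge1$* if each such block is invertible or zero, and some data set is joined to every other by a path of at most $\rho$ invertible blocks.

For these data, a constituent of the whole set has the same dimension in every data set.

**Definition 2.4 (Helly number).** Fix $n>d\ge1$. The *Helly number* of a class of data is the least $h$ such that every member with $\delta>d$ has a subcollection of size at most $h$ with $\delta>d$. Size counts matrices for ordinary sets and data sets for coupled sets.

## 3 Local Criteria for Block Size

For $n>d\ge1$, put
$$f(n,d)=\begin{cases}d+2& d\in\{2,4\},\ n\ge2d,\\ d+1&\text{otherwise,}\end{cases}
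\qquad
h(n,d)=\begin{cases}5& d=1,\ n\ge8,\\ 2f(n,d)&\text{otherwise.}\end{cases}$$
Lemmas 1–3 hold over both $\mathbb R$ and $\mathbb C$.

### 3.1 Ordinary Sets

**Lemma 1 (JBD).** *The Helly number of finite sets of $n\times n$ matrices is $f(n,d)$. The upper bound also holds when each member is itself a set of matrices.*

The upper bound is proved in Appendices B and D. The lower bound is the following example, in which $\mathsf X_i$ and $\mathsf Z_i$ denote $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ acting on the $i$th factor of $(\mathbb K^2)^{\otimes q}$.

**Example 1.** Take the $d+1$ reflections along $e_1,\ e_1+e_2,\ \dots,\ e_d+e_{d+1}$. These vectors are independent and consecutive ones are not orthogonal, so the reflections act irreducibly on their span. Any $d$ of them act trivially on the complement of a $d$-dimensional subspace.

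For $d=2^{q-1}$ with $q\in\{2,3\}$, take instead the $2q=d+2$ matrices $\mathsf X_i,\mathsf Z_i$. They are irreducible in dimension $2d$. If one is omitted, the two eigenspaces of its partner are invariant.

Padding with identity blocks gives $f=f(n,d)$ real symmetric involutions $A_1,\dots,A_f$ of size $n$, with $\delta>d$, such that any $f-1$ of them have $\delta\le d$.

### 3.2 Coupled Sets

**Lemma 2 (Coupled sets, strict).** *The Helly number of strict sets is $h(n,d)$.*

**Lemma 3 (Coupled sets, relaxed).** *The Helly number of relaxed sets of radius $\rho$ is $2\rho f(n,d)+1$.*

The upper bounds are proved in Appendices C and D. The next two examples give the lower bounds. Their diagonal blocks are $\mathbf 1$ and $c>0$ is small, so they are real positive definite covariances.

**Example 2.** Group $2f$ data sets into $f$ pairs. Put $c(2\cdot\mathbf 1+A_a)$ on the $a$th pair and $c\mathbf 1$ on every other link. An invariant system is a single subspace invariant under all the $A_a$, so $\delta>d$. Deleting any data set removes one $A_a$ and leaves $\delta\le d$.

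For relaxed data, take $f$ cycles of length $2\rho+1$ that share one vertex. Put $cA_a$ on one edge of the $a$th cycle, $c\mathbf 1$ on the other edges, and zero elsewhere. Again $\delta>d$. Deleting any data set opens a cycle, and a change of bases then absorbs its $A_a$.

**Example 3 (Pentagram).** Let $n=8$ and index the data sets by $0,\dots,4$. Put $P^{[0,k]}=c\mathbf 1$ for $k\ge1$, and
$$\begin{aligned}P^{[1,2]}&=c\mathsf X_1,&P^{[1,3]}&=c\mathsf X_2,&P^{[1,4]}&=c\mathsf X_3,\\ P^{[3,4]}&=c\mathsf Z_1,&P^{[2,4]}&=c\mathsf Z_2,&P^{[2,3]}&=c\mathsf Z_3.\end{aligned}$$
This set is irreducible. On any four data sets that include 0, the blocks commute. On $\{1,2,3,4\}$, change bases so that the links to data set 1 become $c\mathbf 1$. The other links become $c\mathsf X_1\mathsf X_2\mathsf Z_3$, $c\mathsf Z_1\mathsf X_2\mathsf X_3$ and $c\mathsf X_1\mathsf Z_2\mathsf X_3$, which are symmetric and commute. Thus every four data sets have $\delta=1$. The example extends to $n>8$ by padding. The products around the ten triangles are, up to scale, the observables of Mermin's pentagram.

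**Lemma 4 (Uniqueness of the pentagram).** *Let $P$ be a strict irreducible complex set with $K=5$ and $n>1$, in which every four data sets have $\delta=1$. Then $n=8$. After unitary changes of bases, each block is a scalar multiple of the corresponding block of Example 3.*

The proof is in Appendix C.

## 4 Source Dimensions and Identifiability in JISA

### 4.1 The Model

Consider real observations $x^{[k]}=A^{[k]}s^{[k]}$ with invertible $n\times n$ mixing matrices. Source $i$ occupies $m_i$ coordinates of every $s^{[k]}$, and different sources are uncorrelated within and across data sets. We assume that the joint covariance $\Sigma$ is positive definite and that every block $\Sigma^{[k,l]}$ is invertible.

The whitened blocks $(\Sigma^{[k,k]})^{-1/2}\Sigma^{[k,l]}(\Sigma^{[l,l]})^{-1/2}$ form a strict set. Once the sources are also whitened within each data set, the mixing matrices are orthogonal. The data sets in $J$ therefore admit a model with all $m_i\le d$ exactly when $\delta(J)\le d$.

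As in [1], we call a model *identifiable* if its Fisher information matrix is nonsingular for every pair of sources. By [1, Section 4.1], this holds exactly when (1) has only the zero solution whenever $P$ and $R$ are the whitened covariances of two different sources.

### 4.2 Main Results

Lemma 2 now gives the answer to our question.

**Theorem 4.1 (Source dimensions).** *Let $\Sigma$ be positive definite with invertible $n\times n$ blocks, and let $1\le d<n$. Then $\Sigma$ admits a JISA model with sources of dimension at most $d$ if and only if every collection of at most $h(n,d)$ data sets does. No smaller number has this property for all such $\Sigma$.*

In particular, the second-order IVA model can always be checked on four data sets at a time if $n\le7$. For $n\ge8$ the worst case requires five.

**Theorem 4.2 (Identifiability).** *Under the assumptions of Section 4.1, an identifiable model with at least two sources is identifiable on some collection of at most $\max(3,2n-2)$ data sets. For every $n\ge2$, some IVA model needs this many.*

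The proof is in Appendix E.

## 5 Discussion

Table 1 compares the three Helly numbers. Strict sets have radius one, so Lemma 3 alone would give $2f+1$ data sets. Invertibility of all the links saves one data set in every case except that of the pentagram.

| | JBD | Coupled, strict | Coupled, radius $\rho$ |
|---|---|---|---|
| $d=1$, $n\ge8$ | 2 | 5 | $4\rho+1$ |
| $d=2$, $n\ge4$ | 4 | 8 | $8\rho+1$ |
| $d=4$, $n\ge8$ | 6 | 12 | $12\rho+1$ |
| all other $n>d$ | $d+1$ | $2d+2$ | $2\rho(d+1)+1$ |

*Table 1: Number of matrices or data sets that decide whether blocks of size at most $d$ suffice.*

The last column shows that some assumption on the links is necessary. Like the analysis in [1], our results cover nongeneric data and concern exact covariances. They give no error bounds for estimated covariances, and they do not treat rectangular blocks.

## A Some Algebraic Properties

In Appendices A–C the field is $\mathbb C$. An *algebra* is unital and closed under adjoints, $M_e$ is the full matrix algebra, and $\langle\cdot\rangle$ is the generated algebra. We use three standard facts. An algebra has $\delta=1$ exactly when it is commutative. It contains the projectors onto its isotypic components. If it contains $M_e\otimes\mathbf 1$, it equals some $M_e\otimes\mathcal D$ and has $\delta=e\,\delta(\mathcal D)$.

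**Property A.1.** *Let algebras $\mathcal G_a$ act irreducibly together on $V$. Let $\mathcal B$ be an algebra with $\delta(\mathcal B)=e<\dim V$, and let $W$ be the isotypic component of an $e$-dimensional irreducible subspace.*

1. *If $\mathcal G_a$ does not preserve $W$, then $\delta\langle\mathcal B,\mathcal G_a\rangle>e$.*
2. *If no single $\mathcal G_a$ increases $\delta$, then $\mathcal B=M_e\otimes\mathbf 1$, and $\delta\langle\mathcal B,\mathcal G_a,\mathcal G_{a'}\rangle\ge2e$ for some $a,a'$.*

*Proof.* Suppose $\delta\langle\mathcal B,\mathcal G_a\rangle=e$, and split $V$ into irreducible subspaces $Y$ for this algebra. Then $W=\bigoplus(W\cap Y)$. A nonzero $W\cap Y$ has dimension at least $e$, so it equals $Y$. Thus $\mathcal G_a$ preserves $W$.

If this holds for all $a$, then $W=V$ and $\langle\mathcal B,\mathcal G_a\rangle=M_e\otimes\mathcal D_a$ with $\mathcal D_a$ commutative. The $\mathcal D_a$ generate a full matrix algebra of size at least two, so two of them do not commute. ∎

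We can therefore always increase $\delta$ by a *simple step*, which adds one generator, or by a *doubling step*, which adds two. We double only when no simple step exists.

**Property A.2.** *If $e$ algebras act irreducibly together on $\mathbb C^e$, every $v\ne0$ is cyclic for some $e-1$ of them.*

*Proof.* Start from $\mathbb Cv$ and repeatedly add an algebra that enlarges the cyclic subspace. ∎

**Property A.3.** *Choose a spanning tree of invertible links of a coupled set, with root $o$. There are unitary $U_k$, with $U_o=\mathbf 1$, such that $Q^{[k,l]}=U_kP^{[k,l]}U_l^\dagger$ is positive definite on every tree edge. If $J$ is a subtree containing $o$, the invariant systems of $Q_J$ are the constant systems $Y_k=Y$ with $Y$ invariant under*
$$\mathcal A_J=\langle Q^{[k,l]}:k,l\in J\rangle .$$
*In particular $\delta(J)=\delta(\mathcal A_J)$. The same holds over $\mathbb R$.*

*Proof.* Use polar decompositions, moving away from the root. If a tree edge carries $H>0$, then $HY_k\subseteq Y_l$ and $HY_l\subseteq Y_k$. So $H^2$, and hence $H$, preserves $Y_k$, and $Y_l=Y_k$. ∎

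For strict sets we use the star at $o$, and any data set can serve as the root.

## B Proof of Lemma 1

Let member $a$ generate the algebra $\mathcal G_a$, and let $\mathcal A_S=\langle\mathcal G_a:a\in S\rangle$. We often write $a$ for $\mathcal G_a$. After restricting to a constituent, the family is irreducible on a space $V$ with $d<\dim V\le n$.

At most two generators give $\delta\ge2$. From then on, every step preserves $|S|\le\delta(S)$. In particular,
$$\text{an irreducible family on }\mathbb C^e\text{ has an irreducible subfamily of size at most }e. \tag{2}$$
The first set with $\delta>d$ has at most $d+2$ members. It has $d+2$ only after doubling from $\delta=d\ge2$, which requires $n\ge2d$. This settles $d\in\{1,2,4\}$.

Now let $d\ge3$ and $d\ne4$, and suppose for a contradiction that
$$\delta(S)\le d\quad\text{whenever }|S|\le d+1. \tag{3}$$

**Step 1: Tight sets.** We have
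$$\delta(S)\le|S|\quad\text{for }1\le|S|\le d. \tag{4}$$
Otherwise the steps starting at $S$ would preserve $|S|<\delta(S)$ and pass $d$ with at most $d+1$ members. In particular each $\mathcal G_a$ is commutative. Call $S$ *tight* if $2\le|S|=\delta(S)\le d$. Every noncommuting pair is tight.

A tight set of size $e<d$ admits a simple step. Indeed, a doubling step would give $2e\le d$ by (3), and then $2e\le e+2$ by (4). So $e=2$ and $d\ge5$, and we would reach a tight set of size four whose supersets all have even $\delta$. From that set a simple step contradicts (4), and a doubling step has just been excluded.

Every tight set thus grows, one member at a time, to a tight set of size $d$. By (3) and Property A.1, the latter generates $M_d\otimes\mathbf 1_\mu$, where $\mu=\dim V/d\ge2$. Descending the chain, each tight $S$ of size $e$ has a subspace
$$V_S=\mathbb C^e\otimes\mathbb C^\mu$$
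on which $\mathcal A_S$ acts as $M_e\otimes\mathbf 1$, while $\mathcal A_S$ is commutative on $V_S^\perp$. For tight $T\subseteq S$ we have $V_T=U\otimes\mathbb C^\mu$ with $\dim U=|T|$.

Say that $g$ *extends* $S$ if it does not preserve $V_S$. Then $S+g$ is tight, by Property A.1 and (4). If $T\subsetneq S$ are tight, some member of $S$ extends $T$, so $T$ can be grown inside $S$.

Call $j\in S$ a *leaf* if $S-j$ is tight. Then $S-j$ preserves a unique line $\ell_j\subset\mathbb C^e$, and different leaves have different lines. Every $j\in S$ lies in a noncommuting pair within $S$, since otherwise $\delta(S-j)=e$. If $e\ge3$, growing that pair inside $S$ produces a leaf other than $j$. Hence $S$ has at least two leaves.

**Step 2: Twisted generators.** Say that $g$ is *twisted* on a tight set $S$ if its compression to $V_S$ is not contained in $M_e\otimes\mathbf 1$. It is then twisted on every tight superset of $S$, so it belongs to none and extends none.

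It follows that $\mathcal A_{S+g}$ acts on $V_S$ as $M_e\otimes\mathcal D$ with $\mathcal D$ nonscalar. Since $\delta(S+g)<2e$ by (3) and (4), $\mathcal D$ is commutative. Diagonalizing it splits $V_S$ into $\mu$ copies of $\mathbb C^e$, which we call *sheets*. The set $S$ acts identically on all sheets, while $\mathcal G_g$ acts by representations $\pi_1,\dots,\pi_\mu$ that are not all equal.

Along a chain of tight sets from $S$ to size $d$, the generator $g$ preserves each successive orthogonal difference of the spaces $V_T$. On these differences $S$ acts by scalars. So $\mathcal A_{S+g}$ is commutative on $V_S^\perp$, and comparing dimensions gives the following exchange rule.

> **(E)** If $T\subset S+g$ is tight and $|T|=|S|$, then $V_T=V_S$. The actions of $T$ on the sheets are irreducible and unitarily equivalent.

By (4), this applies whenever $|T|=|S|$ and $T$ is irreducible on one sheet.

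**Step 3: No generator is twisted on a pair.** Suppose $g$ is twisted on $\{a,b\}$, and let $z$ extend this pair. Write a sheet of $\{a,b,z\}$ as $\mathbb C^3=U\oplus\ell$, where $\{a,b\}$ is irreducible on the plane $U$. Every $\pi_s$ preserves $\ell$.

The space $\mathcal G_z\ell$ contains a nonzero $v\in U$. It is not an eigenvector of both $a$ and $b$; say it is not one of $b$. Then $\ell$ is cyclic for $\{b,z\}$. Also, $b$ and $z$ do not commute, since otherwise $v$ would lie in the same $b$-eigenspace as $\ell$. So $\{b,z\}$ is tight, and its invariant line $\ell'$ is neither equal nor orthogonal to $\ell$. Since $b$ preserves both lines, it is scalar on $\Lambda=\ell+\ell'$. Use the orthogonal axes $\Lambda^\perp,\ \Lambda\cap U,\ \ell$. Then $b$ acts as the algebra of all $\operatorname{diag}(x,y,y)$, and $a$ is not diagonal on $U$.

Suppose $g$ extends $\{b,z\}$, and take $\pi_1\ne\pi_2$. By (E), $\pi_2=O\pi_1O^\dagger$, where $O$ is the identity on $\ell'^\perp$ and a nontrivial phase on $\ell'$. So $\pi_1$ preserves the distinct lines $\ell$ and $O^\dagger\ell$ in $\Lambda$. It is not scalar on $\Lambda$, so these lines are orthogonal. Hence
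$$\pi_1=\operatorname{diag}(\alpha,\beta,\gamma),\qquad\pi_2=\operatorname{diag}(\alpha,\gamma,\beta)$$
for characters $\alpha,\beta,\gamma$ of $\mathcal G_g$ with $\beta\ne\gamma$. One of the two is nonscalar on $U$, which makes $\{a,g\}$ irreducible there. By (E) for the pair $\{a,b\}$, both have the same characters on $U$. This is false.

So $g$ does not extend $\{b,z\}$. Every $\pi_s$ then preserves $\ell'$ and has the form $\operatorname{diag}(\alpha_s,\beta_s,\beta_s)$. If one of them were nonscalar, $\{a,g,z\}$ would be irreducible on that sheet, and (E) would make all the $\pi_s$ equal. Thus $g$ is scalar on each sheet.

This last property passes from a tight set $T\supseteq\{a,b\}$ to any tight set $T+z$. To see this, write the new sheets as $U\oplus\ell$, with $\pi_s=\alpha_s\mathbf 1_U\oplus\gamma_s$. By Property A.2, $\ell$ is cyclic for $T-j+z$ for some $j\in T$. If $\alpha_s\ne\gamma_s$, then $g$ supplies the projector onto $\ell$, so $T-j+z+g$ is irreducible on sheet $s$. Since $\dim U\ge2$, rule (E) then makes all the $\alpha_s$ equal, contrary to twisting.

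Hence $\mathcal G_g=\mathbf 1\otimes\mathcal D$ relative to every tight set of size $d$ that contains a pair on which $g$ is twisted. Fix one such set $S$. Then $g$ is twisted on all its tight pairs. We claim that every generator $g'$ commutes with $g$.

- If $g'$ extends $S-j$ for some leaf $j$, apply the preceding statement to $S-j+g'$.
- Otherwise, for each leaf $j$, the set $S-j+g+g'$ acts on $V_{S-j}$ as $M_{d-1}\otimes\mathcal D'$. Here $\mathcal D'$ is commutative by (3), because $2(d-1)>d$. So $g$ and $g'$ commute on $V_{S-j}$, and two such spaces span $V$.

Thus $\mathcal G_g$ is central, hence scalar, which is a contradiction.

**Step 4: Smallest twisted configurations.** Since $\mu\ge2$, some generator is twisted on a tight set of size $d$. Let $e$ be the least size of a tight set on which a generator is twisted. By Step 3, $e\ge3$. We show:

> **(L)** If $g$ is twisted on $S$ and $|S|=e$, then $S$ has exactly two leaves $j_1,j_2$, with lines $\ell_1,\ell_2$. Both sets $S-j_i+g$ are tight, and on every sheet $\mathcal G_g\ell_1=\mathcal G_g\ell_2=\ell_1+\ell_2$.

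Take two leaves, let the unit vector $u_i$ span $\ell_i$, and put $\Lambda=\ell_1+\ell_2$. Let $\Delta=\pi_s(A)-\pi_t(A)\ne0$ with $A\in\mathcal G_g$ Hermitian. By minimality of $e$, the form $\Delta$ vanishes on $\ell_j^\perp$ for every leaf $j$. In coordinates whose first two are $u_1^\dagger x$ and $u_2^\dagger x$, each of its terms must involve both of these. Therefore
$$\Delta=\alpha u_1u_2^\dagger+\bar\alpha u_2u_1^\dagger ,$$
and its range is $\Lambda$. The line of a third leaf would also lie in this range. Every member of $S$ would then preserve two of the three lines, and hence $\Lambda$, contrary to $e\ge3$.

If $g$ preserved $V_{S-j_1}$, then $\Delta$ would have rank one. So $g$ extends $S-j_1$. By (E), any two sheets are related by conjugation with a phase $\omega$ on $\ell_1$. Fix a sheet $t$ and choose $\pi_s\ne\pi_t$, so that $\omega\ne1$. If $w$ is the component of $\pi_t(A)u_1$ orthogonal to $u_1$, then
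$$\pi_s(A)-\pi_t(A)=(\bar\omega-1)wu_1^\dagger+(\omega-1)u_1w^\dagger .$$
Hence $w\in\Lambda$ for every Hermitian $A$, and $w\ne0$ for some $A$. This gives $\mathcal G_g\ell_1=\Lambda$. The second leaf is symmetric, so (L) is proved.

**Step 5: $e=d$.** Take $S,g$ as in (L), put $C=S+g$, and fix a sheet. Call $k\in C$ *removable* if $C-k$ is tight. In that case $V_{C-k}=V_S$ by (E). Moreover $k$ is twisted on $C-k$, because $\mathcal A_C$ has dimension greater than $e^2$ on $V_S$.

Join removable $k,k'$ when $C-k-k'$ is tight. By (L) this graph is 2-regular, so it contains a cycle $k_0,\dots,k_{r-1}$. Let $\lambda_t$ be the line preserved by $C-k_t-k_{t+1}$, with indices modulo $r$. By (L), $k_t$ generates $\lambda_{t-1}+\lambda_t$ from either of these lines, and it preserves the other lines. Members outside the cycle preserve all the lines. Their span is therefore invariant, so $r\ge e$.

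Suppose $r=e$, so that the lines are independent. For $2\le t\le e-1$, the set $T_t=\{k_1,\dots,k_t\}$ preserves $L_t=\lambda_0+\dots+\lambda_t$. We claim that it has a $t$-dimensional irreducible subspace in $L_t$.

For $t=2$, applying $k_1$ and then $k_2$ can take $\lambda_0$ outside $\lambda_0+\lambda_1$, while the opposite order cannot. So the two do not commute on $L_2$, and (4) gives the claim. Now let $t<e-1$. The irreducible subspace for $T_t$ differs from $L_{t-1}$, which $k_t$ does not preserve. It therefore contains a vector with a nonzero $\lambda_t$-component, and $k_{t+1}$ moves this vector outside $L_t$. Thus $k_{t+1}$ extends $T_t$, and the claim follows by induction.

In particular $T_{e-1}$ is tight. The member outside the cycle is then a third leaf of $C-k_0$, contrary to (L). So $r=e+1$, and every member of $C$ is removable.

If $e<d$, let $z$ extend $S$. Write the sheets of $S+z$ as $U\oplus\ell$, and choose two on which $g$ acts differently on $U$. By Property A.2, $\ell$ is cyclic for $S-j+z$ for some $j\in S$. Since $V_{C-j}=V_S$, the set $C-j+z$ is tight. By (E), a unitary $O$ commuting with $S-j+z$ carries one action of $g$ to the other. It preserves $U$ and $\ell$, which are the constituents of $C-j$. Since $\ell$ is cyclic, $O$ is scalar, a contradiction. Hence $e=d$.

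**Step 6: Conclusion.** Let $S$ be tight of size $d$. By Property A.1, $\delta(S+g+g')>d$ for some $g,g'$. By (3) both are twisted on $S$, so (L) applies. All members of $S$ other than its two leaves preserve $\Lambda=\ell_1+\ell_2$. Since $d\ge3$, one leaf, say $j_1$, does not. It preserves $\ell_2$, so $\mathcal G_{j_1}\ell_1\not\subseteq\Lambda$.

Put $L=V_{S-j_1}^\perp=\ell_1\otimes\mathbb C^\mu$. By (L), $\mathcal G_{g'}L=\Lambda\otimes\mathbb C^\mu$. The set $S'=S-j_1+g$ is tight, and its leaf $g$ corresponds to the same space $L$. By (3), both $j_1$ and $g'$ are twisted on $S'$. Applying (L) to $S'$ gives
$$\mathcal G_{j_1}L=\mathcal G_{g'}L=\Lambda\otimes\mathbb C^\mu,$$
a contradiction. ∎

## C Proof of Lemmas 2, 3 and 4

### C.1 Proof of Lemma 3

Apply Property A.3 to a tree of depth at most $\rho$. For each $k,l$, take the algebra of the data sets on the two paths from the root to $k$ and $l$. These algebras together contain all the blocks, and each involves at most $2\rho$ data sets besides the root. By Lemma 1, some $f(n,d)$ or fewer of them have $\delta>d$. ∎

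### C.2 Proof of Lemma 4

Use the root 0. Two blocks commute whenever their indices, together with 0, involve at most four data sets. So the blocks $Q^{[0,k]}$ and $Q^{[k,k]}$ are central, hence scalar. The other blocks are normal. Write their polar decompositions as $Q^{[k,l]}=H_{kl}G_{kl}$, with $H_{lk}=H_{kl}$ and $G_{lk}=G_{kl}^{-1}$. Only factors on disjoint pairs can fail to commute.

Now use the root 1 on $\{1,2,3,4\}$. The resulting commutative algebra contains $H_{12}$, $H_{34}$ and the products $T_{kl}=G_{1k}G_{kl}G_{l1}$. Hence $H_{12}$ commutes with $H_{34}$ and $G_{34}$, and so it is scalar. By symmetry every $H_{kl}$ is scalar.

Put $(u,u')=(G_{12},G_{34})$, $(v,v')=(G_{13},G_{42})$ and $(w,w')=(G_{14},G_{23})$. Different pairs commute, and
$$T_{23}=uw'v^{-1},\qquad T_{34}=vu'w^{-1},\qquad T_{42}=wv'u^{-1}.$$
With $[x,y]=xyx^{-1}y^{-1}$, the relation $[T_{23},T_{34}]=\mathbf 1$ reads $[u,u'][w',w^{-1}]=\mathbf 1$. So $\alpha=[u,u']$ lies in the groups generated by two different pairs, and is therefore central and scalar. Cyclically, $\beta=[v,v']$ and $\gamma=[w,w']$ are scalar, and $\alpha\gamma=\beta\alpha=\gamma\beta=1$. Thus $\alpha=\beta=\gamma=\pm1$.

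The value $1$ would give $n=1$. So each pair anticommutes, and the squares of all six matrices are scalar. After rescaling they are three commuting pairs of anticommuting Hermitian involutions. These generate $M_2\otimes M_2\otimes M_2$ and are unitarily equivalent to the $\mathsf X_i,\mathsf Z_i$. ∎

### C.3 Proof of Lemma 2

Restrict to a constituent of dimension greater than $d$. By Lemma 3, some five or fewer data sets have $\delta>1$. If no four do, Lemma 4 gives $\delta\ge8$ on those five. This settles $d=1$, and in either case gives a collection $J$ with $\delta(J)\ge2$ and nonnegative *slack*
$$\sigma(J)=2\delta(J)-|J|.$$

Choose a root $o\in J$ and apply Property A.1 to $\mathcal A_J$, with generators $\mathcal A_{\{o,k,l\}}$. A simple step adds at most two data sets and a doubling step at most four, so the slack never decreases. Consequently,
$$\text{an irreducible strict set of dimension }e\text{ is irreducible on at most }2e\text{ of its data sets.} \tag{5}$$
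For $d\ge2$, the first collection with $\delta>d$ has at most $2d+4$ members. It has more than $2d+2$ only after doubling from $\delta=d$, which requires $n\ge2d$. This settles $d=2$ and $d=4$.

Let $d\ge3$ and $d\ne4$, and suppose the lemma fails. By Lemma 3 we may assume that $K=2d+3$, that $P$ is irreducible of dimension greater than $d$, and that every proper subcollection has $\delta\le d$.

We shall find a set $\Pi$ of $d+2$ data sets, whose complement $B$ contains the root, such that the algebras $\mathcal A_{B+k}$, $k\in\Pi$, together have $\delta>d$. Any $d+1$ of them omit a data set, so this contradicts Lemma 1. Call a block *retained* unless it joins two different members of $\Pi$.

**A chain of collections.** Every $J$ with $2\le\delta(J)\le d$ has $\sigma(J)\le1$, since otherwise the steps from $J$ would pass $d$ with at most $2d+2$ data sets. This excludes starting from a pentagram. Enlarging the initial collection if necessary, we obtain $J_2$ with four members and $\delta(J_2)=2$.

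Grow $J_2$, adding a single data set whenever that increases $\delta$. A doubling step from $e<d$ would raise the slack by at least $2e-4$. It would therefore go from $\delta=2$ to $\delta=4<d$. All later values would be even, so the next step would raise the slack by at least two. Hence no such step occurs, and we obtain
$$J_2\subset J_3\subset\dots\subset J_d,\qquad\delta(J_t)=t.$$
Each step adds a pair, except that at most one adds a single data set. By Property A.1, $\mathcal A_{J_d}=M_d\otimes\mathbf 1_\mu$ for any root in $J_2$. Descending the chain gives subspaces $Y^2\subset\dots\subset Y^d=\mathbb C^d$, where $Y^t$ has dimension $t$ and is irreducible for $\mathcal A_{J_t}$.

**Good pairs.** Call a pair in $J_2$ *good* if the two-dimensional constituent remains irreducible when the link between the other two data sets is deleted. We claim that the good pairs form a connected graph on $J_2$.

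With any root, the three triangles through it generate $M_2$ on this constituent. Proper subalgebras of $M_2$ are commutative, so two of the triangles suffice. Thus no vertex is isolated. If the graph were disconnected, its only edges would be, say, $12$ and $34$. Since $13$ and $14$ are not good, the algebra of the triangle $134$ is central, hence scalar. This property does not depend on the root within that triangle. Since $34$ is good, the triangle $234$ is then irreducible. So $23$ is good, a contradiction.

**The remaining data sets.** Let $R$ be the complement of $J_d$. It has four members if a single step occurred, and three otherwise. For $S\subseteq R$, write $\mathcal A_{J_d\cup S}=M_d\otimes\mathcal D_S$. Then $\mathcal D_R=M_\mu$, and $\mathcal D_S$ is commutative for $S\ne R$. If $|R|=4$, each $\mathcal D_{\{x\}}$ is central, hence scalar.

We mark at most one data set $x$. If a single step $J_{t+1}=J_t+x$ occurred, mark $x$, and let $Y$ be the invariant system given by $Y^t$. If no single step occurred but some $\mathcal D_{\{x\}}$ is nonscalar, mark that $x$, put $t=d$, and let $Y$ be an invariant system on $J_d$ that does not extend to $x$. These conditions do not depend on the root, and in both cases $Y$ does not extend to $J_t+x$.

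The good pairs, together with all pairs joining $J_2$ to $J_t\setminus J_2$, form a connected graph on $J_t$. For one of its edges $\{o,k'\}$, with $o\in J_2$, the restriction of $Y$ does not extend to $\{o,k',x\}$. Otherwise the subspaces $P^{[x,k]}Y_k$ would all agree and would extend $Y$. Take this $o$ as the root. Choose a good pair containing $o$, namely $\{o,k'\}$ if $k'\in J_2$. If nothing is marked, take any good pair and a root in it.

**Construction of $\Pi$.** Put into $\Pi$ the two members of $J_2$ outside the good pair, the marked data set if there is one, and one member of each added pair, avoiding $k'$.

The retained blocks within $J_t$ are irreducible on $Y^t$. For $t=2$ this is the definition of a good pair. For the induction it suffices to find a retained block within $J_{t+1}$ that does not preserve $Y^t$. If a pair $\{k,l\}$ was added, neither member alone increases $\delta$, so $Q^{[k,l]}$ is such a block. If $x$ was added, the triangle $\{o,k',x\}$ supplies one. The retained blocks therefore generate $M_d\otimes\mathcal D$ for some $\mathcal D$. It remains to complete $\Pi$ so that $\mathcal D$ is noncommutative.

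- Suppose every $\mathcal D_{\{y\}}$, $y\in R$, is scalar. Then $\mathcal D_{\{y,z\}}$ is generated by the $\mu\times\mu$ entries of $Q^{[y,z]}$, and two of these algebras do not commute. From each of the two pairs, put into $\Pi$ a member that is not in the other pair. Both blocks are retained.
- Otherwise $R=\{x,y,z\}$ with $x$ marked. Put $y$ into $\Pi$. The retained triangle $\{o,k',x\}$ supplies a nonscalar element of $\mathcal D_{\{x\}}$. This element commutes with $\mathcal D_{\{x,y\}}$ and $\mathcal D_{\{x,z\}}$, so it fails to commute with an entry of the retained blocks $Q^{[y,z]},Q^{[z,y]}$.

In both cases $|\Pi|=2+(d-2)+2=d+2$, and the retained blocks have $\delta\ge2d$. ∎

## D Real Data

Restrict to a real irreducible constituent of dimension greater than $d$. If its complexification has a constituent of dimension greater than $d$, the complex results apply, because real block size is at least complex block size.

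Otherwise the complexification is $\tau\oplus\bar\tau$, with $\tau$ irreducible of dimension $e\le d$. By (2) or (5), some $e$ members, or $2e$ data sets, keep $\tau$ irreducible. On this subcollection the real data are either irreducible, and we are done, or generate $M_e(\mathbb R)\otimes\mathbf 1_2$.

In the latter case the full algebra is $M_e(\mathbb R)\otimes\mathcal D$, where $\mathcal D\subset M_2(\mathbb R)$ is irreducible over $\mathbb R$ but not over $\mathbb C$. So $\mathcal D\cong\mathbb C$, and any nonscalar element generates it. One more member, or two more data sets, therefore suffice. The totals are at most $d+1$ and $2d+2$. This proves Lemmas 1 and 2 over $\mathbb R$, and Lemma 3 follows as in Section C.1. ∎

## E Proof of Theorem 4.2

Decompose the whitened source covariances over $\mathbb C$. Let $\tau_1,\dots,\tau_p$ be the distinct similarity types, with dimensions $e_1\ge\dots\ge e_p$. By identifiability no type occurs in two sources, so $p\ge2$. Also $\sum e_i\le n$. It suffices to find a collection on which different types have no nonzero intertwiner.

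The links are invertible, so an intertwiner is determined by its value at one data set. A nonzero intertwiner between different types on $J$ cannot extend to all data sets. Some equation in (1) must fail, so it already fails to extend to some $J+k+l$.

Say that $J$ *resolves* some types if they are irreducible and pairwise non-similar on $J$. This property passes to supersets. We resolve the types in order, starting with at most $2e_1$ data sets for $\tau_1$, by (5). If $\tau_i$ is similar on the current collection to an earlier type, that type is unique and the intertwiners form a line. Two more data sets then suffice. Otherwise (5) costs at most $2e_i$ data sets, and none if $e_i=1$. The total is at most $2\sum e_i$, and we improve it in three cases.

**Case $e_1>1=e_p$.** The first one-dimensional type costs nothing, which saves two data sets.

**Case $e_p>1$.** Resolve only the first $p-1$ types. Their intertwiners into $\tau_p$ have total dimension at most $e_p/2$. Removing these costs at most $e_p\le2e_p-2$ data sets.

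**Case $e_1=1$.** Two types are resolved by at most three data sets, one of which may be prescribed. So three types are resolved by some $J$ with $|J|\le5$. We claim that four suffice. Otherwise $|J|=5$ and each deletion from $J$ makes some pair of types similar. Two deletions $k,k'$ do so for the same pair, say $(1,2)$. Every separating triple in $J$ must contain $k$ and $k'$, so every triple $\{o,k,k'\}\subset J$ separates this pair. Thus no pair accounts for three deletions. Among the other three deletions, some $l$ then makes $(1,3)$ similar and another $l'$ makes $(2,3)$ similar. But then $(1,2)$ is similar on $J-l-l'=\{o,k,k'\}$, a contradiction. For $p\ge3$ the total is therefore at most $4+2(p-3)\le2n-2$.

For sharpness with $n\ge3$, group $2n-2$ data sets into $n-1$ pairs. Let scalar source $0$ have all correlations equal to a small $c>0$. Let source $i$ differ from it only by having correlation $2c$ on pair $i$. Similar whitened scalar sources have equal absolute correlations, so the model is identifiable. Deleting any data set makes two source covariances equal. For $n=2$, take three data sets with correlations $(c,c,c)$ and $(c,c,-c)$. These sources are similar on every two data sets but not on all three. ∎
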